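# Privately Learning Every Exponential Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one algorithm that learns any $k$-parameter exponential family to total variation distance $\alpha$ under $\rho$-concentrated differential privacy. It uses $\tilde O\big(k/\alpha^2+k\sqrt{\log R}/(\alpha\sqrt\rho)\big)$ samples, where $R$ is a crude bound on the range of the family, and we prove a nearly matching lower bound. It runs in polynomial time whenever the family can be approximately sampled and normalized. We assume neither log-concavity nor any bound on the Fisher information. The main ingredient is a private preconditioner that reduces the effective range of the problem exponentially.

## 1 Introduction

Many standard statistical models are exponential families, including Gaussians, graphical models, and log-linear models of matchings. These models are fit by averaging a sufficient statistic, so the obvious way to make the fit differentially private [DMNS06] is to perturb that average. However, the noise that a model can tolerate depends on the direction, and the safe directions depend on the unknown parameters.

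> *Example:* In a low-temperature Ising model, some linear combinations of the statistics $x_ix_j$ fluctuate widely, while others are constant except with exponentially small probability. Noise that hides one sample in the first kind of direction erases the signal in the second.

Kamath, Li, Singhal, and Ullman [KLSU19] overcame this difficulty for Gaussians and for Boolean product distributions, using *recursive private preconditioning*. Their algorithms are efficient and use nearly the non-private number of samples. Each depends on special structure: linear changes of variables in one case and independence of the coordinates in the other. The authors wondered how far the technique extends.

Both of their classes are exponential families. We ask whether this fact alone explains their results:

> *Does every exponential family have an efficient private preconditioner, and hence an efficient learner for which privacy is nearly free?*

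We show that the answer is yes, given the ability to approximately sample from the family and approximate its partition function.

### 1.1 Our Results

An *exponential family* consists of the distributions $P_\theta$ with densities
$$p_\theta(x)=\exp(\langle\theta,T(x)\rangle-\psi(\theta)),\qquad\theta\in\Theta\subseteq\mathbb R^k,$$
with respect to an arbitrary measure $\mu$. It has *range* $R$ if:

- $\Theta$ is compact and convex, lies within distance $R$ of the origin, and contains a known ball of radius $1/R$;
- $|\psi(\theta)|\le R$ and $\mathbb E_{P_\theta}\|T\|\le R$ for all $\theta\in\Theta$.

The family is *tractable* if we can do the following in time $\mathrm{poly}(k,\log R,1/\xi)$: evaluate $T$, test membership in $\Theta$, sample from $P_\theta$ up to total variation distance $\xi$, and estimate $\psi(\theta)$ to within $\xi$ with probability $3/4$. We count real arithmetic operations at unit cost.

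#### 1.1.1 Privately Learning Exponential Families

Our algorithm satisfies zero-concentrated differential privacy (zCDP), the notion used in [KLSU19].

**Theorem 1.1 (Estimation).** *Let $\alpha\le1/2$ and $R\ge k/\alpha$. For every $k$-parameter exponential family of range $R$, there is a $\rho$-zCDP algorithm that takes*
$$n=O\left(\frac{k\sqrt{\log(k\log(R)/\alpha)}}{\alpha^2}+\frac{k\sqrt{\log R}}{\alpha}\Big(\frac1{\sqrt\rho}+\sqrt{\log(1/\alpha)}\Big)\right)$$
*samples from an unknown member $P$ and outputs $\hat\theta\in\Theta$ such that $d_{\rm TV}(P,P_{\hat\theta})\le\alpha$ with probability at least $0.95$. If the family is tractable, the running time is $\mathrm{poly}(n,k,\log R)$.*

Without privacy, the worst-case sample complexity is $\Theta(k/\alpha^2)$. Privacy is therefore nearly free once $\rho\ge\alpha^2\log R$. The range enters the first term only through $\log\log R$, because of the following preconditioner.

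Let $z(x)=(T(x),1)$. For $P=P_{\theta^*}$, let $v^*=(\theta^*,-\psi(\theta^*))$, so that the log-density of $P$ is $\langle v^*,z(x)\rangle$. A vector $v_0$ and a positive definite matrix $M$ form a *$(\kappa,\alpha)$-preconditioner* for $P$, where $\kappa\ge1$, if
$$\|M^{-1}(v^*-v_0)\|\le1\qquad\text{and}\qquad P(\|Mz(x)\|>\kappa)\le\alpha .$$
Such a pair determines the log-density to within $\kappa$ outside a set of mass $\alpha$. By Markov's inequality, $(0,3R\cdot I)$ is a $(6R^2/\alpha,\alpha)$-preconditioner.

**Theorem 1.2 (Preconditioning).** *Let $\alpha\le1/50$. There is a $\rho$-zCDP algorithm that takes a $(\kappa,\alpha)$-preconditioner for $P$ and*
$$n=O\left(\frac{k\sqrt{\log(k\kappa/\alpha)}}{\alpha}\Big(\frac1{\sqrt\rho}+\sqrt{\log(1/\alpha)}\Big)\right)$$
*samples, and with probability at least $0.98$ outputs a $(\kappa',O(\alpha))$-preconditioner, where*
$$\kappa'=O\big(k\log(k\kappa/\alpha)\log(1/\alpha)\big).$$

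Tractable families include Gaussian graphical models on any known graph, Gaussians conditioned on a known convex body [LV06], weighted perfect matchings in bipartite graphs [JSV04], and ferromagnetic Ising models [JS93, RW99]. For the last of these, no range bound is needed.

**Corollary 1.3.** *For $\rho\le1$, Ising models on $d$ spins with arbitrary nonnegative couplings and fields can be learned to total variation distance $\alpha$, with probability $9/10$, by a polynomial-time $\rho$-zCDP algorithm that uses $\tilde O\big(d^2/\alpha^2+d^2/(\alpha\sqrt\rho)\big)$ samples.*

#### 1.1.2 Lower Bounds

For Gaussians, the cost of the range in [KLSU19] is not multiplied by $1/\alpha$ or by the full number of parameters. For general families, both factors are necessary.

**Theorem 1.4.** *Let $k\ge2$, $\alpha\le1/60$, $\rho\le1$, and $R\ge\max(k,2^{20})$. Some $k$-parameter exponential family of range $R$ requires*
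$$n=\Omega\left(\frac k{\alpha^2}+\frac{k\sqrt{\log R}}{\alpha\sqrt\rho}\right)$$
*samples to be learned to distance $\alpha$ with probability $2/3$ under $\rho$-zCDP, even improperly.*

Thus, in the worst case over families, Theorem 1.1 is optimal up to a constant when $\rho\le\alpha^2$. For every $\rho\le1$ it is optimal up to a factor $O(\sqrt{\log(k\log(R)/\alpha)})$.

#### 1.1.3 Comparison to Previous Algorithms

The closest efficient algorithm is due to Zampetakis and Zhou [ZZ25]. It estimates the parameters of a log-concave family whose statistics are constant-degree polynomials and whose Fisher information lies between $\lambda I$ and $I$ throughout $\Theta$. It satisfies approximate differential privacy and needs no range bound, but its sample complexity contains a factor $e^{O(1/\lambda^2)}$. Theorem 1.1 makes none of these three assumptions.

If running time is ignored, private hypothesis selection [BKSW19, AAK21] over a cover gives an $\varepsilon$-DP learner. It takes time $R^{O(k)}$ and has privacy term $O(k\log R/(\alpha\varepsilon))$. For the comparable parameter $\rho=\varepsilon^2/2$, we reduce $\log R$ to its square root and the running time to a polynomial.

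### 1.2 Techniques

**First Attempt: Whitening the Statistic.** One could privately estimate the covariance of $T$ and then add noise of the same shape. But estimating an unstructured $k\times k$ covariance matrix costs about $k^{3/2}$ samples, even for Gaussian data [Nar23]. Here the covariance may also be dominated by events too rare to appear in the sample.

**Preconditioning by Uncertainty.** We never estimate a covariance from the data. We maintain a log-concave distribution $\pi$ over candidates for $v^*$ and precondition with $A\approx\mathrm{Cov}(\pi)^{1/2}$. Then $\|Az(x)\|$ measures our uncertainty about the log-density at $x$. Each round normalizes the vectors $Az(X_i)$, releases one noisy bit about their average, and reweights $\pi$. About $k^2\log(R)/\alpha^2$ rounds suffice, and each costs $O(1/n^2)$ in zCDP.

**Why the Updates Make Progress.** If the mean of $\pi$ were already accurate at points where the uncertainty is large, the updates would have little effect. We rule this out by supporting $\pi$ on the convex set of candidate densities with total mass at most one. Where the uncertainty is $s$, averaging over $\pi$ multiplies the density of the mean candidate by $e^{\Omega(s)}$. The average still has mass at most one. So at most such points, the mean candidate underestimates the true log-density by $\Omega(s)$, and the next update detects this error.

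**Separating Range from Accuracy.** Reusing samples causes overfitting, which would put a factor $\sqrt{\log R}$ on the $k/\alpha^2$ term. We therefore begin by querying only points of large uncertainty. Their contribution has essentially one sign, so it only needs to generalize up to a constant factor. This stage produces the preconditioner. A second stage learns $P$ from fresh samples.

### 1.3 Additional Related Work

*Private Distribution Learning.* Afzali et al. [AAB+26] show that every learnable class is learnable under approximate differential privacy, with a blowup in sample complexity. Gaussians have efficient, nearly optimal learners under pure and approximate privacy [HKMN23]. McMillan, Smith, and Ullman [MSU22] treat one-parameter exponential families. Zhang et al. [ZKKW20] learn the parameters of Markov random fields with sample complexity exponential in the width, and raise the question of private learning in statistical distance.

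*Origins of Our Tools.* Chen et al. [CLRS25] use weights of the form $1/\|Ax\|$ for private regression, with $A$ estimated from the data. Continuous exponential weights and its covariance geometry come from online learning [Cov91, BE15]. Treating the normalizer as a parameter is familiar from noise-contrastive estimation [GH12], and synthetic samples are used to correct truncation bias in [DGTZ18, ZZ25]. Our one-bit estimate of a unit vector follows [DJW18], and Blanc [Bla23] uses subsampled one-bit answers to reuse data. That privacy implies generalization is due to [DFH+15].

## 2 Preliminaries

Norms are Euclidean, and integrals of densities are with respect to $\mu$. The letter $C$ denotes an absolute constant that may change between occurrences.

**Definition 2.1 ([BS16]).** An algorithm $\mathcal M$ is *$\rho$-zCDP* if $D_a(\mathcal M(X)\|\mathcal M(\tilde X))\le a\rho$ for every $a>1$ and all datasets $X,\tilde X$ that differ in one entry. Here $D_a$ is the Rényi divergence of order $a$.

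**Lemma 2.2 ([BS16]).** *An $\varepsilon$-DP algorithm is $\frac{\varepsilon^2}2$-zCDP. The zCDP parameter adds under adaptive composition and is preserved by post-processing. On datasets that differ in $j$ entries, the outputs of a $\rho$-zCDP algorithm have KL divergence at most $\rho j^2$.*

**Lemma 2.3 (Transfer).** *Let $\mathcal M$ be $\rho$-zCDP with $\rho\le1/2$. Let $X\sim P^n$ and $X'\sim P$ be independent. If a function $F$ and a set $S$ are determined by $\mathcal M(X)$, then*

1. $|\mathbb EF(X_1)-\mathbb EF(X')|\le2\sqrt{\rho\,\mathbb EF(X')^2}$;
2. $\Pr[X'\in S]\le(e^{a\rho}\Pr[X_1\in S])^{1-1/a}$ *for every $a>1$.*

*Proof.* Let $\tilde X$ be $X$ with $X_1$ replaced by $X'$. Then $(\mathcal M(X),X')$ has the same law as $(\mathcal M(\tilde X),X_1)$. Conditioning on $(X,X')$ and using data processing shows that this law and that of $(\mathcal M(X),X_1)$ have Rényi divergence at most $a\rho$ in both directions. In particular, their $\chi^2$-divergence is at most $e^{2\rho}-1\le4\rho$. The two claims follow from the Cauchy–Schwarz and Hölder inequalities. ∎

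**Log-Concave Distributions.** Fix $\alpha\le1/50$ and $c_0=1/20$. Let $\pi$ be a log-concave density on a convex body $K$, and let $V\sim\pi$. A *sketch* of $\pi$ is a pair $v\in K$, $\Sigma\succ0$ such that
$$\|\Sigma^{-1/2}(\mathbb EV-v)\|\le\alpha,\qquad\tfrac12\Sigma\preceq\mathrm{Cov}(V)\preceq2\Sigma .$$

**Lemma 2.4.** *For any sketch and any $y\ne0$, the variable $U=\langle V-v,y\rangle/\sqrt{y^\top\Sigma y}$ satisfies*
$$|\mathbb EU|\le\alpha,\qquad\mathbb Ee^{c_0|U|}\le2,\qquad\Pr[U\ge c_0]\ge\tfrac14 .$$

*Proof.* Write $U=a+bU_0$, where $|a|\le\alpha$, $b^2\in[\frac12,2]$, and $U_0$ is log-concave with mean $0$ and variance $1$. By [LV07, Lemmas 5.4, 5.5, 5.7], $\Pr[U_0\ge0]\ge1/e$, the density of $U_0$ is at most $1$, and $\Pr[|U_0|>t]\le e^{1-t}$. The tail bound gives the exponential moment. The other two facts give $\Pr[U\ge c_0]\ge1/e-\sqrt2(c_0+\alpha)\ge1/4$. ∎

## 3 A Private Refinement Procedure

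Our estimator and our preconditioner are the same procedure, run with different values of a threshold $\tau$.

Let $D=k+1$, let $e_D$ be the last standard basis vector, and write $q_v(x)=e^{\langle v,z(x)\rangle}$. The true density is $p=q_{v^*}$. Define
$$K=\{(\theta,b):\theta\in\Theta,\ -R-1\le b\le-\psi(\theta)\}.$$
Since $\psi$ is convex, $K$ is a convex body. It contains $v^*$, and $\int q_v\le1$ for every $v\in K$. We also use the functions
$$H(y)=\frac{y^2}{1+|y|},\qquad f(y)=y+\tfrac12H(y).$$
The function $H$ is even, convex, and $1$-Lipschitz, and $H(cy)\ge c^2H(y)$ for $c\in[0,1]$. Hence $f$ is convex and $\frac32$-Lipschitz, and $f(y)\le\frac32\max(y,0)$.

### 3.1 The Algorithm

> **Algorithm 1: $\mathrm{Refine}_{\alpha,\kappa,\tau}(v_0,M;X_1,\dots,X_n)$**
>
> Let $G=2/\mathbb E|\langle u,e_D\rangle|$ for a uniformly random unit vector $u\in\mathbb R^D$. Set
> $$\gamma=\frac{\alpha^2}{3D\kappa},\qquad\eta=\frac\alpha{G^2},\qquad N=\Big\lceil\frac{D\log(1/\gamma)}{\eta\alpha}\Big\rceil .$$
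> Let $B=\{x:\|Mz(x)\|\le\kappa\}$ and $\pi_1(v)\propto\mathbf 1_K(v)\exp(-\|M^{-1}(v-v_0)\|)$.
>
> For $t=1,\dots,N$:
>
> 1. Compute a sketch $(v_t,\Sigma_t)$ of $\pi_t$, and write $v_t=(\theta_t,b_t)$.
> 2. Let $A_t=\big(\Sigma_t+\alpha^2e_De_D^\top+(\alpha/\kappa)^2M^2\big)^{1/2}$, and define
> $$\sigma_t(x)=\|A_tz(x)\|,\qquad S_t=\{x\in B:\sigma_t(x)\ge\tau\},\qquad w_t=\mathbf 1_{S_t}/\sigma_t .$$
> 3. Draw a uniformly random unit vector $u_t$. Release a random sign $\beta_t\in\{\pm1\}$ with mean
> $$\frac1{2n}\sum_{i=1}^n\mathbf 1_{S_t}(X_i)\,\mathrm{sign}\langle u_t,A_tz(X_i)\rangle .$$
> 4. Independently draw $Y_t\sim P_{\theta_t}$ and a Bernoulli variable $I_t$ with mean $\int q_{v_t}=e^{b_t+\psi(\theta_t)}$.
> 5. Let $\pi_{t+1}\propto\pi_te^{-\eta L_t}$, where
> $$L_t(v)=-G\beta_t\langle u_t,A_t^{-1}(v-v_t)\rangle+I_t\,w_t(Y_t)\,f(\langle v-v_t,z(Y_t)\rangle).$$
>
> Return $(v_J,A_J)$ for a uniformly random $J\in[N]$.

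Each $L_t$ is convex, so each $\pi_t$ is log-concave. Since $2\le G\le4\sqrt D$,
$$N=O\big(k^2\log(k\kappa/\alpha)/\alpha^2\big).\tag{1}$$

**Lemma 3.1.** *The entire transcript of Algorithm 1 is $(2N/n^2)$-zCDP.*

*Proof.* Only Step 3 reads the data. Each value of $\beta_t$ has probability at least $1/4$, and replacing a sample changes that probability by at most $1/(2n)$. Each round is therefore $(2/n)$-DP. Apply Lemma 2.2. ∎

### 3.2 Analysis of One Round

Define the uncertainty, the error, and the averaged density in round $t$ by
$$s_t=\sqrt{z^\top\Sigma_tz},\qquad\ell_t=\log(p/q_t)=\langle v^*-v_t,z\rangle,\qquad\bar q_t=\mathbb E_{V\sim\pi_t}\,q_V,$$
where $q_t=q_{v_t}$. These are all functions of $x$. We omit $t$ when it is fixed. Because the last coordinate of $z$ is $1$,
$$\max(s,\alpha)\le\sigma\le s+2\alpha\qquad\text{on }B.\tag{2}$$

**Lemma 3.2.** *We have $\int\bar q\le1$. Pointwise, $\bar q\ge\frac14e^{c_0s}q$ and $\bar q\ge(1-C\alpha)q$.*

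*Proof.* The first claim holds because $\pi_t$ is supported on $K$. For fixed $x$, we have $\bar q=q\,\mathbb Ee^{sU}$ with $U$ as in Lemma 2.4, which gives the second claim. The second implies the third when $s\ge(\log4)/c_0$. For smaller $s$, use Jensen's inequality: $\bar q\ge e^{-\alpha s}q$. ∎

Let $c_1=c_0^2/8$. We measure the progress in round $t$ by
$$\Gamma_t=w_t(X_1)\ell_t(X_1)-\int w_tq_tf(\ell_t)+c_1\int w_tq_tH(s_t).$$
Let $\nu$ be the law of $v^*+\gamma(V_1-v^*)$ for $V_1\sim\pi_1$. Our potential is $\Phi_t=\mathrm{KL}(\nu\|\pi_t)$.

**Lemma 3.3 (Progress).** *Suppose that $(v_0,M)$ is a $(\kappa,\alpha)$-preconditioner and $X\sim P^n$. Then*
$$\Phi_1\le D\log(1/\gamma)+1,\qquad\mathbb E_{V\sim\nu}\|M^{-1}(V-v^*)\|\le\alpha^2/\kappa,\tag{3}$$
$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-\eta\,\mathbb E\Gamma_t+C\eta\alpha .\tag{4}$$
*Consequently, $\mathbb E\Gamma_J\le C\alpha$.*

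*Proof.* Let $h(v)=\|M^{-1}(v-v_0)\|$. This function is convex and $h(v^*)\le1$. A change of variables gives
$$
\begin{aligned}
0\le\Phi_1&=D\log(1/\gamma)+\mathbb E\big[h(v^*+\gamma(V_1-v^*))-h(V_1)\big]\\
&\le D\log(1/\gamma)+(1-\gamma)(1-\mathbb Eh(V_1)).
\end{aligned}
$$
This proves the first part of (3). The same calculation with $1/2$ in place of $\gamma$ gives $\mathbb Eh(V_1)\le1+2D\log2$. Hence $\mathbb E\|M^{-1}(V_1-v^*)\|\le3D$, which proves the second part.

For (4), we start from the identity
$$\Phi_{t+1}-\Phi_t=\eta\,\mathbb E_\nu L_t+\log\mathbb E_{\pi_t}e^{-\eta L_t}.$$
Both $y=A^{-1}u_t$ and $y=w(Y_t)z(Y_t)$ satisfy $y^\top\Sigma y\le1$. So for $V\sim\pi_t$ we have $|L_t(V)|\le G(|U|+|U'|)$, where $U$ and $U'$ are as in Lemma 2.4. By Cauchy–Schwarz, $\mathbb E_{\pi_t}e^{c_0|L_t|/(2G)}\le2$. Since $\eta\le c_0/(4G)$, it follows that $\mathbb E_{\pi_t}[L_t^2e^{\eta|L_t|}]\le CG^2$. Using $e^{-y}\le1-y+y^2e^{|y|}$ and $\eta G^2=\alpha$, we obtain
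$$\Phi_{t+1}-\Phi_t\le\eta(\mathbb E_\nu L_t-\mathbb E_{\pi_t}L_t)+C\eta\alpha .\tag{5}$$

We now average over $u_t,\beta_t,Y_t,I_t$. By rotational symmetry, $\mathbb E[u\,\mathrm{sign}\langle u,y\rangle]=\frac2G\cdot\frac y{\|y\|}$. The conditional mean of $L_t(v)$ is therefore
$$\bar L(v)=-\frac1n\sum_iw(X_i)\langle v-v_t,z(X_i)\rangle+\int wq\,f(\langle v-v_t,z\rangle).$$
On $B$, (3) gives $\mathbb E_\nu|\langle V-v^*,z\rangle|\le\alpha^2$. The weight $w$ is at most $1/\alpha$ and vanishes off $B$, so
$$\mathbb E_\nu\bar L\le\bar L(v^*)+\tfrac52\alpha .$$
Under $\pi_t$, we have $\langle V-v_t,z\rangle=sU$ with $U$ as in Lemma 2.4. Since $ws\le1$, the two linear terms of $\bar L$ each have mean at most $\alpha$ in absolute value. Moreover, $\mathbb EH(sU)\ge\frac14H(c_0s)\ge2c_1H(s)$. Thus
$$\mathbb E_{\pi_t}\bar L\ge c_1\int wqH(s)-2\alpha .$$
Substitute both bounds into (5). The algorithm treats the samples symmetrically, so in expectation the average over $i$ can be replaced by its first term. This proves (4).

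Finally, sum (4) over $t$ and use $\Phi_{N+1}\ge0$ and $\Phi_1\le2\eta\alpha N$. ∎

## 4 Private Estimation for Exponential Families

### 4.1 An Estimator for Well-Conditioned Instances

**Theorem 4.1.** *Let $(v_0,M)$ be a $(\kappa,\alpha)$-preconditioner for $P$. With $\tau=0$ and*
$$n\ge C\,k\sqrt{\log(k\kappa/\alpha)}\Big(\frac1{\alpha^2}+\frac1{\alpha\sqrt\rho}\Big),$$
*Algorithm 1 is $\rho$-zCDP and satisfies $\mathbb E\,d_{\rm TV}(P,P_{\theta_J})\le C\alpha$.*

*Proof.* By (1) and Lemma 3.1, the transcript is $\min(\rho,\alpha^2)$-zCDP. Fix a round, so that $w=\mathbf 1_B/\sigma$. We truncate the error from above and define
$$\ell^\circ=\min(\ell,\max(\sigma,2)),\qquad F=w\ell^\circ,\qquad g=pF-wqf(\ell)+c_1wqH(s).$$
The integral $\int g$ is a population version of $\Gamma$. We show that it controls both the second moment of $F$ and the total variation error.

**Claim 4.2.** *Pointwise, $g\ge\frac12w\max(p,q)H(\ell^\circ)+c_1wqH(s)$ and $pF^2\le6g/\alpha$.*

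*Proof.* Suppose first that $\ell^\circ=\ell$. Then
$$(p-q)\ell=\max(p,q)(1-e^{-|\ell|})|\ell|\ge\max(p,q)H(\ell),$$
so $p\ell-qf(\ell)\ge\frac12\max(p,q)H(\ell)$. Otherwise $\ell>\ell^\circ\ge2$, and $qf(\ell)\le\frac32p\ell e^{-\ell}\le p\le\frac12p\ell^\circ$. In this case $p>q$ and $p\ell^\circ-qf(\ell)\ge\frac12pH(\ell^\circ)$. This proves the first inequality.

For the second, write $pF^2=wH(\ell^\circ)\cdot pw(1+|\ell^\circ|)$. If $\ell\ge0$, then $w(1+\ell^\circ)\le3/\alpha$. If $\ell<0$, then $p(1+|\ell|)\le q$ and $w\le1/\alpha$. In both cases $pF^2\le\frac3\alpha w\max(p,q)H(\ell^\circ)\le6g/\alpha$. ∎

**Claim 4.3.** $d_{\rm TV}(P,P_{\theta_t})\le C(\int g+\alpha)$.

*Proof.* Since $p_{\theta_t}\ge q$, the distance is at most $\Delta=\int(p-q)_+$. Let $s_*=(2/c_0)\log12$, and consider the set where the uncertainty is large but the error is not:
$$E=\{x:s\ge s_*,\ \ell\le c_0s/2\}.$$
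On $E$, Lemma 3.2 gives $\bar q\ge3e^{c_0s/2}q\ge2p+q$. Elsewhere it gives $\bar q\ge(1-C\alpha)q$. Integrating,
$$1\ge2P(E)+\int q-C\alpha .$$
Since $1-\int q\le\Delta$, we conclude that $P(E)\le\Delta/2+C\alpha$.

Next we show that $(p-q)_+\le C(g+\alpha p)$ on $B\setminus E$. We may assume that $\ell>0$, so that $p-q\le p\min(\ell,1)$. We use (2) and Claim 4.2 in four cases.

- *$\ell\ge1$.* Either $\sigma\le s_*+1$, or $s\ge s_*$ and $\ell>c_0s/2\ge c_0\sigma/4$. Either way, $\ell^\circ\ge\max(1,\sigma/C)$. So $g\ge p\ell^\circ/(4\sigma)\ge p/C$.
- *$\ell\le4\alpha$.* Then $p-q\le4\alpha p$, and $g\ge0$.
- *$\sigma\le\ell<1$.* Then $g\ge p\ell^2/(4\sigma)\ge p\ell/4$.
- *$4\alpha<\ell<\min(\sigma,1)$.* Then $s\ge\sigma/2$, so $wH(s)\ge\frac{\sigma}{4(1+\sigma)}\ge\ell/8$. Since $q\ge p/e$, we get $g\ge p\ell/C$.

Therefore
$$\Delta\le P(E)+P(B^c)+C\Big(\int g+\alpha\Big)\le\frac\Delta2+C\Big(\int g+\alpha\Big),$$
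and the claim follows. ∎

To finish the proof of the theorem, let $\bar g=\mathbb E\int g_J$ and let $X'\sim P$ be a fresh sample. Since $w\ell\ge F$, Lemma 2.3(1) and Claim 4.2 give
$$\mathbb E\Gamma_J\ge\bar g+\mathbb EF_J(X_1)-\mathbb EF_J(X')\ge\bar g-2\sqrt{6\alpha\bar g}\ge\tfrac12\bar g-12\alpha .$$
Lemma 3.3 now gives $\bar g\le C\alpha$, and Claim 4.3 completes the proof. ∎

### 4.2 A Private Preconditioner

*Proof of Theorem 1.2.* Run Algorithm 1 with
$$\tau=1+(2/c_0)\log(4/\alpha^2).$$
Let $a=\log(1/\alpha)$. By (1) and Lemma 3.1, the stated sample size makes the transcript $\min(\rho,1/a)$-zCDP.

**Uncertain points give progress.** Fix a round and let $\zeta=\max(0,\log(\alpha^2\bar q/p))$. On $S$, (2) gives $c_0s/2\ge\log(4/\alpha^2)$ and $1\le\sigma\le2s$. By Lemma 3.2, on $S$,
$$\ell=\log\frac{\bar q}q-\log\frac{\bar q}p\ge c_0s-\log\frac4{\alpha^2}-\zeta\ge\frac{c_0s}2-\zeta .$$
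Hence $w\ell\ge\frac{c_0}4\mathbf 1_S-\zeta$ everywhere. The inequality $\log y\le\sqrt y$ gives $\int p\zeta^2\le\alpha^2\int\bar q\le\alpha^2$. By Lemma 2.3(1), $\mathbb E\zeta(X_1)\le3\alpha$.

The same inequality gives $f(\ell)\le\frac32\sqrt{p/q}$. On $S$, we have $w\le1$ and, by Lemma 3.2, $q\le\alpha^2\bar q$. So
$$\int wqf(\ell)\le\tfrac32\alpha\int\sqrt{p\bar q}\le\tfrac32\alpha .$$
The remaining term of $\Gamma_t$ is nonnegative. Thus, for every $t$,
$$\mathbb E\Gamma_t\ge\tfrac{c_0}4\Pr[X_1\in S_t]-5\alpha .\tag{6}$$

**Few points remain uncertain.** By (6) and Lemma 3.3, $\Pr[X_1\in S_J]\le C\alpha$. Lemma 2.3(2), together with $\alpha^{-1/a}=e$, gives
$$\mathbb EP(S_J)\le(eC\alpha)^{1-1/a}=O(\alpha).\tag{7}$$

**The true parameter stays close.** By (6), $\mathbb E\Gamma_t\ge-5\alpha$. So (3) and (4) give $\mathbb E\Phi_t\le CD\log(1/\gamma)$ for every $t$. Let $\bar v$ be the mean of $\nu$. For every $y$ with $y^\top\Sigma_ty=1$, the Donsker–Varadhan inequality and Lemma 2.4 give
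$$c_0\langle\bar v-v_t,y\rangle\le\Phi_t+\log\mathbb E_{\pi_t}e^{c_0\langle V-v_t,y\rangle}\le\Phi_t+\log2 .$$
Since $A_t^2\succeq\Sigma_t$, it follows that $\|A_t^{-1}(\bar v-v_t)\|\le(\Phi_t+1)/c_0$. Since $A_t^2\succeq(\alpha/\kappa)^2M^2$, (3) gives $\|A_t^{-1}(v^*-\bar v)\|\le\alpha$. Therefore
$$\mathbb E\|A_J^{-1}(v^*-v_J)\|\le CD\log(1/\gamma).\tag{8}$$

Let $r$ be $100$ times the right side of (8), and output $(v_J,rA_J)$. Apply Markov's inequality to (7) and (8). With probability at least $0.98$, we have $\|(rA_J)^{-1}(v^*-v_J)\|\le1$ and $P(S_J\cup B^c)=O(\alpha)$. Outside $S_J\cup B^c$, we have $\|rA_Jz\|\le r\tau$. The theorem follows with $\kappa'=r\tau$. ∎

### 4.3 An Efficient Implementation

To compute sketches, we must sample from $\pi_t$ while knowing $\psi$ only approximately. We use simulated annealing as in [KV06, LV06], and check that it tolerates this error. We rely on two published facts.

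- A convex body given by a membership oracle and by inner and outer balls can be sampled to within distance $\xi$ of uniform. The time is polynomial in $D$, $1/\xi$, and the logarithm of the ratio of the radii [DFK91].
- Suppose the covariance of a log-concave density has eigenvalues between two positive constants. From a start with density ratio at most $W$, the Metropolis ball walk with a suitable step size comes within distance $\xi$ of that density in $\mathrm{poly}(D,W,1/\xi)$ steps [LV07].

**Lemma 4.4.** *Let $\Omega\subset\mathbb R^D$ be a convex body given as above, with radius ratio at most $m$. Let $\varphi$ be convex on $\Omega$, with $\sup\varphi-\inf\varphi\le m$. We can sample within distance $\xi$ of the density proportional to $\mathbf 1_\Omega e^{-\varphi}$ using $\mathrm{poly}(D,\log m,1/\xi)$ operations and evaluations of $\varphi$, each to inverse-polynomial additive error.*

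*Proof.* Consider the densities $\omega_j\propto\mathbf 1_\Omega e^{-\lambda_j\varphi}$, where $\lambda_0=0$, $\lambda_1=1/m$, and $\lambda_{j+1}=\min(1,(1+1/D)\lambda_j)$. There are $O(D\log m)$ stages.

For the analysis, normalize so that $\inf\varphi=0$. Then $Z(\lambda)=\int_\Omega e^{-\lambda\varphi}\,dv$ is nonincreasing. Shrinking $\Omega$ toward a near-minimizer shows that $\lambda^DZ(\lambda)$ is nondecreasing. The second moment of the density ratio between consecutive stages has the form $Z(2\lambda-\lambda')Z(\lambda')/Z(\lambda)^2$, so it is $O(1)$ in both directions. For the first pair of stages, the ratio itself is at most $e$.

This has two consequences. First, $\omega_j$ is $\xi'$-close to a start with ratio $O(1/\xi')$ for $\omega_{j+1}$, for any $\xi'>0$. Second, their covariances agree up to a constant factor. Indeed, a slab of constant mass under one has constant mass under the other, and a univariate log-concave density is at most the inverse of its standard deviation.

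We can therefore move from $\omega_j$ to $\omega_{j+1}$ by the ball walk, after whitening with a covariance estimated from fresh samples of $\omega_j$. The errors of the stages add. The function $\varphi$ is used only in Metropolis acceptance probabilities, so evaluation errors of size $\xi''$ alter each step with probability $O(\xi'')$. A union bound finishes the proof. ∎

**Lemma 4.5.** *Suppose the family is tractable, $\|M^{-1}e_D\|\le1/\alpha$, and $\kappa,\|M^{-1}\|\le\mathrm{poly}(k,R,1/\alpha)$. Then Algorithm 1 can be simulated to within total variation distance $1/200$, with the same privacy guarantee, in time $\mathrm{poly}(n,k,1/\alpha,\log R)$.*

*Proof.* We have $\pi_t\propto\mathbf 1_Ke^{-\varphi_t}$ for the explicit convex function $\varphi_t=h+\eta\sum_{j<t}L_j$, where $h(v)=\|M^{-1}(v-v_0)\|$. The two regularizing terms in $A_j$ ensure that
$$\|A_j^{-1}e_D\|\le1/\alpha,\qquad\|w_jz\|\le\|A_j^{-1}\|\le(\kappa/\alpha)\|M^{-1}\| .$$
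So $\varphi_t$ is $\mathrm{poly}(k,R,1/\alpha)$-Lipschitz. In the coordinate $b$, it is $\Lambda$-Lipschitz for the much smaller value $\Lambda=(1+\eta N(G+2))/\alpha$.

Apply Lemma 4.4 on $\Omega=\Theta\times[-R-1,R]$ to the convex function
$$\varphi_t(\theta,b)+\Lambda'\,(b+\psi(\theta))_+ ,$$
boosting the estimates of $\psi$ by taking medians. To compare the resulting density with $\pi_t$, fix $\theta$ and let $y=e^{-\varphi_t(\theta,-\psi(\theta))}$. The part of the fiber over $\theta$ inside $K$ has length at least $1$, and so has unnormalized mass at least $y/(2\Lambda)$. The part outside $K$ has mass at most $y/(\Lambda'-\Lambda)$. The two densities are thus within distance $2\Lambda/(\Lambda'-\Lambda)$, and a polynomial $\Lambda'$ suffices.

Log-concave variables have bounded standardized fourth moments. So the empirical mean and covariance of polynomially many samples from $\pi_t$ form a sketch, except with inverse-polynomial probability. Step 4 can also be simulated to inverse-polynomial error. We couple the simulation with an ideal run that uses exact samples and substitutes the exact moments whenever a sketch fails. A union bound over the rounds bounds the distance between the two runs. Lemma 3.1 holds whether or not the approximations succeed. ∎

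### 4.4 Putting It All Together

*Proof of Theorem 1.1.* Let $\alpha_1$ be a sufficiently small constant multiple of $\alpha$, and split the sample in two. On the first half, apply Theorem 1.2 with parameter $\alpha_1$ to the preconditioner $(0,3R\cdot I)$. With probability $0.98$, we obtain a $(\kappa',O(\alpha_1))$-preconditioner with
$$\kappa'=O(k\log R\,\log(1/\alpha)).$$
On the second half, apply Theorem 4.1 to this preconditioner. By Markov's inequality, the error is at most $\alpha$ with probability $0.98$.

The sample bound follows because $\log(k\kappa'/\alpha_1)=O(\log(k\log(R)/\alpha))$, which is also $O(\log R)$. Each sample is used in only one stage, so the algorithm is $\rho$-zCDP. Both input matrices, $3R\cdot I$ and $rA_J$, satisfy the hypotheses of Lemma 4.5. The two simulations add at most $0.01$ to the failure probability. ∎

*Proof of Corollary 1.3.* The statistics are the $k=\binom d2+d$ monomials $x_ix_j$ and $x_i$ on $\{\pm1\}^d$, with the uniform base measure. For $\Theta=[0,\lambda]^k$ with $\lambda\ge1$, the range is $O(k\lambda)$. The family is tractable by [JS93, RW99], after encoding the fields as couplings to one extra spin.

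Given an arbitrary ferromagnet, cap its parameters at $\lambda$. By Griffiths' inequality, each capped monomial has mean at least $\tanh\lambda$ in both the original and the capped model. So in both models, all capped monomials equal $1$ except with probability at most $ke^{-2\lambda}$. Conditioned on that event, the models coincide. Their distance is therefore at most $ke^{-2\lambda}$.

Take $\lambda=Cd/(\alpha\rho)$ and apply Theorem 1.1 to the capped family. The $n$ samples from the two models can be coupled to agree with probability at least $0.99$, and the corollary follows after rescaling $\alpha$. ∎

## 5 Lower Bounds for Exponential Families

*Proof of Theorem 1.4.* Product distributions on $\{0,1\}^k$ with $\Theta=[-1,1]^k$ have range $k$ and require $\Omega(k/\alpha^2)$ samples even without privacy (see [KLSU19]). It remains to construct a family that requires the second term. We apply the packing method of [BS16] to many rare components at once.

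Let $m=\lfloor k/2\rfloor$, $r=\lfloor R^{1/4}/2\rfloor\ge16$, and $\delta=30\alpha$. The domain is $\{\bot\}\cup([m]\times\mathbb Z_r)$. Set $T(\bot)=0$. Let $T(j,y)$ equal $(\cos\frac{2\pi y}r,\sin\frac{2\pi y}r)$ in the $j$-th pair of coordinates and zero elsewhere. Define
$$W=\sum_{y\in\mathbb Z_r}e^{r^2\cos(2\pi y/r)},\qquad\mu(\bot)=1-\delta,\qquad\mu(j,y)=\frac\delta{mW}.$$
Let $\Theta$ be the ball of radius $\sqrt k\,r^2\le R/4$ about the origin. Since $\|T\|\le1$ and $\mu$ has total mass in $[\frac12,1]$, the family has range $R$.

For $a\in\mathbb Z_r^m$, let $P_a$ be the member with parameter $r^2\sum_jT(j,a_j)$. This parameter has $\psi=0$, and $P_a$ gives mass exactly $\delta/m$ to each block $\{j\}\times\mathbb Z_r$. The distribution within block $j$ depends only on $a_j$. Since $1-\cos(2\pi y/r)\ge8y^2/r^2$ for $|y|\le r/2$, the point $(j,a_j)$ carries at least $99\%$ of the mass of its block.

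Suppose that a learner outputs $Q$, and let $\hat a_j$ maximize $Q(j,\cdot)$. Each block with $\hat a_j\ne a_j$ contributes at least $0.98\,\delta/m$ to $\|Q-P_a\|_1$. So when $d_{\rm TV}(Q,P_a)\le\alpha$, at most a tenth of the blocks are decoded wrongly. Averaging over a uniformly random $a$, we can fix $j$ and the other coordinates of $a$ so that $\Pr[\hat a_j=a_j]\ge1/2$ for uniform $a_j$. By Fano's inequality,
$$I(a_j;Q)\ge\tfrac12\log r-\log2\ge\tfrac14\log r .$$

For any two values of $a_j$, couple the datasets so that they differ only in the samples that fall in block $j$. The number of such samples is binomial with mean $\bar n=n\delta/m$. By Lemma 2.2 and convexity, the KL divergence between the two output distributions is at most $\rho(\bar n^2+\bar n)$. This quantity therefore also bounds $I(a_j;Q)$, and so
$$\rho(\bar n^2+\bar n)\ge\tfrac14\log r .$$
Since $\rho\le1$ and $r\ge16$, we get $\bar n=\Omega(\sqrt{\log(r)/\rho})$. Hence $n=\Omega\big(k\sqrt{\log R}/(\alpha\sqrt\rho)\big)$. ∎

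Under pure $\varepsilon$-DP, the same coupling bounds the divergence by $\varepsilon\bar n$, which gives $n=\Omega(k\log R/(\alpha\varepsilon))$. So no pure-DP method, including hypothesis selection, can attain the $\sqrt{\log R}$ dependence of Theorem 1.1.
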